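# Mixture of experts models for multilevel data: exact closure and sharp approximation rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Fung and Tseung showed that the mixed mixture of experts (MMoE) is weakly dense among continuous mixed effects models, and left stronger modes of convergence and convergence rates open. This paper treats both questions. We first find all limits of the MMoE, for any combination of crossed and nested levels. The conditions are necessary and sufficient, and they cover weak convergence, Wasserstein distance, total variation and Kullback–Leibler divergence. The limits include models with arbitrary interaction random effects, although the MMoE has none.

We then determine how many experts are needed. Consider $L$ crossed levels, $P$ covariates, $K$ bounded responses and targets that are Lipschitz in the covariates. For $N\ge2$ and $KN\ge3$, the worst-case error of $g$ unimodal experts on the joint laws of $N$ observations has exact order $g^{-1/D}$, where $D=P+LKN+K/(K+1)$. No condition on the dimension or smoothness of the target's random effects is required.

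**Keywords:** Crossed and nested random effects; Denseness; Exchangeable arrays; Rate of approximation.

## 1 Introduction

The mixture of experts (MoE) of Jacobs et al. (1991) models a response by a finite mixture whose weights, called gating functions, vary with the covariates. Its components are called expert functions.

Most approximation theory for the MoE concerns independent observations. For mean functions, Zeevi et al. (1998) and Jiang and Tanner (1999) give rates over Sobolev classes, Nguyen et al. (2016) prove denseness among continuous functions, and He et al. (2026) treat sparse gating. For conditional densities, Norets (2010) works with the Kullback–Leibler (KL) divergence and Nguyen et al. (2021) with Lebesgue norms. Without covariates, Nguyen (2026) shows that KL approximation by Gaussian mixtures requires a finite second moment, and gives sufficient conditions. Fung et al. (2019) prove weak denseness with experts that do not depend on the covariates.

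Multilevel observations are dependent, so their joint law must be approximated. Fung and Tseung (2025) introduce the mixed MoE (MMoE), in which one scalar random effect per level enters the gating functions. They prove that it is weakly dense among continuous mixed effects models with independent effects, and among nested models with dependent effects. Their discussion leaves moments, the KL divergence and rates for future work. Related models are applied by Tseung et al. (2022) and Yue et al. (2026), but we know of no stronger approximation theorem for these joint laws.

This paper makes three contributions. Firstly, Theorem 1 identifies the closure of the MMoE in four modes of convergence. It implies both theorems of Fung and Tseung and reaches targets outside their class. Secondly, Theorem 2 gives the exact order of the error for crossed levels, with no logarithmic gap and no bound on the gating parameters. Thirdly, Theorem 3 shows that nested levels need polynomially fewer experts than crossed levels.

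Several tools are borrowed. Our symmetry conditions are regression versions of those for dissociated exchangeable arrays (Aldous, 1981; Hoover, 1979; Jung et al., 2021). Approximating such an array by resampling one large realization is familiar from graph limits (Lovász and Szegedy, 2006; Diaconis and Janson, 2008) and from the pigeonhole bootstrap (McCullagh, 2000; Owen, 2007). We control the resampling by the blocking argument of Hoeffding (1963). The steep product gates of Lemma 1 follow Fung et al. (2019) and Fung and Tseung (2025). The main new ingredients are a lower bound on the number of softmax classes (Lemma 3) and the two constructions that meet at the exponent $D$.

Sections 2 and 3 define the targets and the MMoE. Section 4 describes the closure, Sections 5 and 6 give the rates, and Section 7 discusses limitations. The proofs are in the appendices.

## 2 Mixed effect models for multilevel data

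Observation $i$ has covariates $x_i\in\mathcal X\subseteq\mathbb R^P$ and a response $y_i$ in a Borel set $\mathcal Y\subseteq\mathbb R^K$. The case $P=0$ is allowed. We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

The $L\ge1$ levels carry a partial order, where $l'\prec l$ means that level $l$ is nested in level $l'$. A *top level* is nested in no other, and $L_0$ is the number of top levels. The levels are *crossed* if $L_0=L$, and *hierarchical* if the order is total.

A *design* of size $N$ is a list $c$ of labels $c(1),\dots,c(N)\in\mathbb N^L$. The level-$l$ *unit* of observation $i$ is $(c_{l'}(i))_{l'\preceq l}$. At each level the units partition $[N]$. These $L$ partitions form the *pattern* of $c$, and there are at most $N^{LN}$ patterns.

**Definition 1.** A *multilevel family* $\tilde H$ assigns a law $\tilde H_{c,x}$ on $\mathcal Y^N$ to every $N$, every design $c$ of size $N$ and every $x\in\mathcal X^N$. It is *admissible* if:

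- **(M1)** Permuting or deleting observations gives the law assigned to the permuted or reduced $(c,x)$.
- **(M2)** $\tilde H_{c,x}$ depends on $c$ only through its pattern.
- **(M3)** Two groups of observations that share no unit at any level are independent.

In the mixed effects models of Fung and Tseung, each level-$l$ unit receives an independent effect with law $G_l$. If $\theta_{il}$ is the effect of the level-$l$ unit of observation $i$, then
$$
y_i\mid\text{effects}\ \overset{\text{ind}}{\sim}\ H(\cdot\mid x_i,\theta_{i1},\dots,\theta_{iL}).\tag{1}
$$
They require Polish effect spaces and a distribution function $H$ that is jointly continuous in all its arguments. We call such a model *continuous*.

Every model (1) is admissible, for any measurable effect spaces and any measurable kernel. So is every hierarchical model in which each unit draws its effect independently, given the effects of the units above it. Admissibility also persists when (1) includes *interaction effects*: for each set of levels, i.i.d. effects attached to the combinations of units at those levels.

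## 3 Mixture of experts model with random effects

In the MMoE, each level-$l$ unit receives an independent scalar effect with a fixed law $\Phi_l$. Let $w_i\in\mathbb R^L$ collect the effects of observation $i$, and put $\Phi=\Phi_1\otimes\dots\otimes\Phi_L$. The model is
$$
y_i\mid\text{effects}\ \overset{\text{ind}}{\sim}\ \sum_{j=1}^g\pi_j(x_i,w_i)F_j,\qquad
\pi_j(x,w)\propto\exp\{\alpha_{j0}+\alpha_j^Tx+\beta_j^Tw\}.\tag{2}
$$
The experts $F_j$ belong to a prescribed family of laws on $\mathbb R^K$ and depend on neither $x$ nor $w$. We denote the resulting multilevel family by $\tilde F$. Replacing an expert by a finite mixture of experts gives another MMoE, since the mixing weights can be absorbed into the intercepts.

The following two assumptions are those of Fung and Tseung.

**Assumption 1.** Each $\Phi_l$ has a continuous distribution function.

**Assumption 2.** For each $y\in\mathcal Y$, the point mass $\delta_y$ is a weak limit of experts.

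## 4 Denseness theory

For two laws on $\mathbb R^{KN}$, put
$$
W=\inf\mathbb E\min(1,\|y-y'\|),\qquad W_p=\inf(\mathbb E\|y-y'\|^p)^{1/p}\quad(1\le p<\infty),
$$
with infima over couplings. The distance $W$ metrizes weak convergence, and $W_p$ adds convergence of moments up to order $p$. Total variation (TV) is the largest difference between the probabilities of an event, so $W\le\mathrm{TV}$.

**Definition 2.** Let $\Delta$ be $W$, $W_p$, TV or KL. A family $\tilde H$ is a *$\Delta$-limit* if there are MMoEs $\tilde F^{(n)}$ such that
$$
\sup_{x\in\bar{\mathcal X}^N}\Delta(\tilde H_{c,x},\tilde F^{(n)}_{c,x})\to0
$$
for every $N$, every design $c$ of size $N$ and every compact $\bar{\mathcal X}\subseteq\mathcal X$.

**Theorem 1.** *Let Assumption 1 hold and let $\tilde H$ be a multilevel family.*

*(a) Under Assumption 2, $\tilde H$ is a $W$-limit if and only if it is admissible and each $\tilde H_{c,x}$ is weakly continuous in $x$.*

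*(b) Suppose that the experts have finite $p$-th moments and Assumption 2 holds in $W_p$. Then $\tilde H$ is a $W_p$-limit if and only if it is admissible and its laws have finite $p$-th moments and are $W_p$-continuous in $x$.*

*(c) Suppose that the experts have Lebesgue densities and their finite mixtures approximate every density on $\mathcal Y$ in TV. Then $\tilde H$ is a TV-limit if and only if it is admissible and its laws have densities $h_{c,x}$ that are $L^1$-continuous in $x$.*

*(d) Suppose that the experts are the nondegenerate Gaussian laws and $\mathcal X$ is closed. Then $\tilde H$ is a KL-limit if and only if it satisfies the conditions in (c) and, for every $c$ and compact $\bar{\mathcal X}\subseteq\mathcal X$,*
$$
\sup_{x\in\bar{\mathcal X}^N}\int|y|^2h_{c,x}<\infty,\qquad
\lim_{A\to\infty}\ \sup_{x\in\bar{\mathcal X}^N}\int_{h_{c,x}>A}h_{c,x}\log h_{c,x}=0.\tag{3}
$$

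The proof is in Appendix A. Gaussian experts meet the hypotheses of all four parts.

**Remark 1.** By dominated convergence, part (a) applies to every model in Section 2 whose kernel is weakly continuous in $x$. Continuity in the response or in the effects is not needed.

Fung and Tseung also require the distribution functions to converge uniformly in $y$. This follows for their continuous targets. Indeed, if $x^{(n)}\to x$, then $\tilde F^{(n)}_{c,x^{(n)}}$ and $\tilde H_{c,x^{(n)}}$ both converge weakly to $\tilde H_{c,x}$, and Pólya's theorem applies. Hence (a) contains their Theorems 1 and 2.

**Remark 2.** The closure is strictly larger than the class (1). Take two crossed levels, no covariates and $y_i=\theta^{(c(i))}+e_i$, where the $\theta$'s and $e$'s are independent standard normals. With Gaussian experts, this pure interaction model is a limit in all four senses.

Suppose it had the form (1), with conditional mean $m(\theta_1,\theta_2)$, and let $A$ be the integral operator with kernel $m$. Two observations with the same label give $\mathbb Em^2=1$. Four observations labelled $(1,1),(1,2),(2,1),(2,2)$ give $0=\mathbb E\,y_1y_2y_3y_4=\|AA^*\|_{\mathrm{HS}}^2$. Thus $m=0$ almost surely, a contradiction.

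## 5 Convergence rates

Let $\mathcal X=[0,1]^P$ and $\mathcal Y=[0,1]^K$. Let $\mathcal L$ be the class of admissible families satisfying
$$
W(\tilde H_{c,x},\tilde H_{c,x'})\le\|x-x'\|\quad\text{for all }c,x,x'.\tag{4}
$$
This restricts only the dependence on the covariates. The effects may be infinite-dimensional, may interact and may act discontinuously.

**Definition 3.** Put $\rho_N(\tilde H,\tilde F)=\sup_{c,x}W(\tilde H_{c,x},\tilde F_{c,x})$, where $c$ ranges over designs of size $N$. The *worst-case error* is
$$
\mathcal E_N(g)=\sup_{\tilde H\in\mathcal L}\ \inf_{\tilde F}\ \rho_N(\tilde H,\tilde F),
$$
where $\tilde F$ ranges over MMoEs with at most $g$ experts.

By (M1), $\rho_N$ also controls all smaller designs.

**Assumption 3.** Each $\Phi_l$ has a Lebesgue density.

**Assumption 4.** Each one-dimensional marginal of each expert is unimodal: its distribution function is convex to the left of some point and concave to the right of it.

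Gaussian experts satisfy Assumptions 2 and 4, as do products of gamma, Weibull or log-normal laws.

**Theorem 2.** *Let the levels be crossed, $N\ge2$ and $KN\ge3$. Under Assumptions 2 to 4,*
$$
C_1g^{-1/D}\le\mathcal E_N(g)\le C_2g^{-1/D}\quad\text{for all }g\ge1,\qquad D=P+LKN+\frac K{K+1},
$$
*where $C_1,C_2>0$ depend only on $K,L,N,P$ and $\Phi$. The lower bound remains true when $\mathcal L$ is restricted to continuous models (1).*

*If Assumption 4 is replaced by the condition that every law on $\mathcal Y$ is a weak limit of single experts, the same holds with $D=P+LKN$.*

The proof is in Appendix B. The exponent can be read term by term. To reach accuracy $\varepsilon$, the gate must distinguish $\varepsilon^{-P}$ covariate regions and $\varepsilon^{-KN}$ kinds of unit at each level. Each combination then needs $\varepsilon^{-K/(K+1)}$ unimodal experts, because with fewer, repeated measurements fall close together too often. Lemma 3 shows that experts cannot be shared among many combinations, so these numbers multiply.

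**Remark 3.** The lower bound reflects the form of the gate and exceeds a parameter count. When $P=0$, the laws of size $N$ are determined to accuracy $\varepsilon$ by $O(\varepsilon^{-KN})$ probabilities, far fewer than $\varepsilon^{-D}$.

## 6 Nested mixed effects models

Theorem 1 already covers nested levels. The rate changes because a nested unit is seen together with the unit above it. Each kind of upper unit therefore needs only $O(1/\varepsilon)$ kinds of lower unit.

**Theorem 3.** *Keep the hypotheses of either version of Theorem 2, but allow any nesting order. Let $D_0$ be the corresponding $D$ with $L$ replaced by $L_0$. Then*
$$
C_1g^{-1/D_0}\le\mathcal E_N(g)\le C_2g^{-1/(D_0+L-L_0)}.
$$

For example, take $K=1$, $P=0$, $N=3$, $L=2$ and Gaussian experts. In the worst case, accuracy $\varepsilon$ requires order $\varepsilon^{-6.5}$ experts for crossed levels, while $O(\varepsilon^{-4.5})$ suffice for hierarchical levels.

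## 7 Discussions

Apart from regularity of the observed laws, (M1) to (M3) are the only restrictions that the MMoE places on its limits. It can imitate any interaction between levels. It cannot imitate dependence between observations that share no unit, such as spatial correlation between schools.

The rates have several limitations. They are worst-case statements for bounded responses in the distance $W$, and a particular low-dimensional target may be much easier. The upper bound is not proved for $K=1$, $N=2$. For nested levels, a gap of $L-L_0$ remains between the two exponents. Sharp rates in TV and KL are also open.

## References

- Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* 11, 581–598.
- Diaconis, P. and Janson, S. (2008). Graph limits and exchangeable random graphs. *Rend. Mat. Appl.* 28, 33–61.
- Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 707–738.
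- Fung, T. C., Badescu, A. L. and Lin, X. S. (2019). A class of mixture of experts models for general insurance: Theoretical developments. *Insurance Math. Econom.* 89, 111–127.
- Fung, T. C. and Tseung, S. C. (2025). Mixture of experts models for multilevel data: Modeling framework and approximation theory. *Neurocomputing* 626, 129357. Statements and numbering are cited from arXiv:2209.15207.
- He, S., Yang, B., Hu, J., Gao, Z. and Yang, Y. (2026). Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.
- Hoover, D. N. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.
- Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Comput.* 3, 79–87.
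- Jiang, W. and Tanner, M. A. (1999). On the approximation rate of hierarchical mixtures-of-experts for generalized linear models. *Neural Comput.* 11, 1183–1198.
- Jung, P., Lee, J., Staton, S. and Yang, H. (2021). A generalization of hierarchical exchangeability on trees to directed acyclic graphs. *Ann. H. Lebesgue* 4, 325–368.
- Lovász, L. and Szegedy, B. (2006). Limits of dense graph sequences. *J. Combin. Theory Ser. B* 96, 933–957.
- McCullagh, P. (2000). Resampling and exchangeable arrays. *Bernoulli* 6, 285–301.
- McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188.
- Nguyen, H. D. (2026). Characterisations of Kullback–Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.
- Nguyen, H. D., Lloyd-Jones, L. R. and McLachlan, G. J. (2016). A universal approximation theorem for mixture-of-experts models. *Neural Comput.* 28, 2585–2593.
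- Nguyen, H. D., Nguyen, T., Chamroukhi, F. and McLachlan, G. J. (2021). Approximations of conditional probability density functions in Lebesgue spaces via mixture of experts models. *J. Stat. Distrib. Appl.* 8.
- Norets, A. (2010). Approximation of conditional densities by smooth mixtures of regressions. *Ann. Statist.* 38, 1733–1766.
- Owen, A. B. (2007). The pigeonhole bootstrap. *Ann. Appl. Stat.* 1, 386–411.
- Tseung, S. C., Fung, T. C., Chan, I. W., Badescu, A. L. and Lin, X. S. (2022). A posteriori risk classification and ratemaking with random effects in the mixture-of-experts model. arXiv:2209.15212.
- Yue, X., Yan, X., Han, H. and Fu, L. (2026). Mixed effects mixture of experts: Modeling double heterogeneous trajectories. arXiv:2603.07479.
- Zeevi, A. J., Meir, R. and Maiorov, V. (1998). Error bounds for functional approximation and estimation using mixtures of experts. *IEEE Trans. Inform. Theory* 44, 1010–1025.

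## Appendix A: Proof of Theorem 1

For sufficiency, we draw one large dataset from the target, store it in a finite table, and let the gate look up entries of that table.

### A.1 Step 1: Necessity in (a) to (c)

Every MMoE has the form (1) and is therefore admissible. Properties (M1) to (M3) pass to weak limits, and each mode of convergence implies weak convergence.

The law $\tilde F_{c,x}$ is a mixture of the finitely many products $F_{j_1}\otimes\dots\otimes F_{j_N}$, with weights continuous in $x$. It is thus $\Delta$-continuous in $x$, and continuity survives uniform convergence on compact sets. Finite $p$-th moments pass to $W_p$-limits, and absolute continuity passes to TV-limits.

### A.2 Step 2: Approximating a table by an MMoE

A *table* consists of a set $\mathcal T=\prod_l[m_l]$, points $\xi_1,\dots,\xi_Q\in\mathcal X$, and finitely supported laws $\mu_{t,q}$ on a set $\mathcal Z$, for $t\in\mathcal T$ and $q\in[Q]$.

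Given a design $c$, let each level-$l$ unit independently draw a uniform index from $[m_l]$. Let $\tau_i\in\mathcal T$ list the indices of the units of observation $i$. For $\mathbf q\in[Q]^N$, define
$$
\hat\mu_{c,\mathbf q}=\mathbb E_\tau\bigotimes_{i=1}^N\mu_{\tau_i,q_i},\qquad \xi_{\mathbf q}=(\xi_{q_1},\dots,\xi_{q_N}).
$$
Call $\mathbf q$ *$\eta$-close* to $x$ if $|x_i-\xi_{q_i}|\le\min_q|x_i-\xi_q|+\eta$ for all $i$.

**Lemma 1.** *Let $\eta>0$ and let each $\mu_{t,q}$ have at most $s$ atoms. There is a gate (2) with at most $sQ|\mathcal T|$ classes, each marked by a point of $\mathcal Z$, with the following property. For all $N,c,x$, the joint law of the marks of the $N$ selected classes is within $N\eta$ in TV of a mixture of laws $\hat\mu_{c,\mathbf q}$ with $\mathbf q$ $\eta$-close to $x$.*

*Proof.* By Assumption 1, there are points $b_{l,1}<\dots<b_{l,m_l-1}$ that cut $\mathbb R$ into intervals of equal $\Phi_l$-measure. For $u>0$, define probability vectors on $[m_l]$ and $[Q]$ by
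$$
\sigma_{l,r}(w_l)\propto\exp\Big\{u\sum_{r'<r}(w_l-b_{l,r'})\Big\},\qquad
\gamma_q(x)\propto\exp\{u(2\xi_q^Tx-|\xi_q|^2)\}.
$$
For each atom $z$ of $\mu_{t,q}$, create a class $(t,q,z)$ with mark $z$ and weight $\mu_{t,q}(z)\gamma_q(x)\prod_l\sigma_{l,t_l}(w_l)$. This is a gate of the form (2).

As $u\to\infty$, the vector $\sigma_l(w_l)$ concentrates on the index of the interval containing $w_l$, for $\Phi_l$-almost every $w_l$. That index is uniform on $[m_l]$. Also $\gamma_q(x)\propto e^{-u|x-\xi_q|^2}$, so the indices that are not $\eta$-close have total weight at most $Qe^{-u\eta^2}$.

For each observation, replace each selected $t_l$ by the interval index, and replace $q$ by a nearest index if it is not $\eta$-close. For large $u$, a given observation is affected with probability at most $\eta$. The modified $\mathbf q$ is independent of the effects, so the modified marks follow the required mixture. ∎

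### A.3 Step 3: Sampling a table from the target

Let $\tilde H$ be admissible. Fix $N$, $R$, integers $M\ge m$ and points $\xi_1,\dots,\xi_Q$. Put $m_l=NM$ for top levels and $m_l=Nm$ otherwise.

Draw one dataset $(Y_{t,q,r})$ from $\tilde H$, indexed by $\mathcal T\times[Q]\times[R]$, in which observation $(t,q,r)$ has label $t$ and covariate $\xi_q$. Form $\mu_{t,q}$ from $(Y_{t,q,r})_{r\le R}$ by a fixed measurable rule. The rule may use extra randomness, drawn independently for each $(t,q)$.

For a design $c$ of size $N$, choose labels $t_1,\dots,t_N\in\mathcal T$ with the pattern of $c$, and put
$$
\bar\mu_{c,\mathbf q}=\mathbb E\bigotimes_{i=1}^N\mu_{t_i,q_i}.
$$
By (M1) and (M2), this does not depend on the choice of labels. If $r_1,\dots,r_N$ are independent and uniform on $[R]$, then
$$
\mathrm{TV}\big(\text{law of }(Y_{t_i,q_i,r_i})_{i\le N},\ \tilde H_{c,\xi_{\mathbf q}}\big)\le N^2/R,\tag{5}
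$$
because the two laws agree conditionally on the $r_i$ being distinct.

We take $\mathcal Z$ to be either $[0,1]^K$ or a finite set with the discrete metric. In the second case $W=\mathrm{TV}$. Let $e_M$ be the supremum, over laws on $\mathcal Z^N$, of the expected $W$-distance between the law and the empirical measure of $M$ independent draws from it.

For finite $\mathcal Z$, the Cauchy–Schwarz inequality gives $e_M\le(|\mathcal Z|^N/M)^{1/2}$. For the cube with $KN\ge3$, Theorem 1 of Fournier and Guillin (2015) gives $e_M\le CM^{-1/(KN)}$, with $C$ depending only on $KN$.

**Lemma 2.** *Some realization of the table satisfies, for all designs $c$ of size $N$ and all $\mathbf q\in[Q]^N$,*
$$
W(\hat\mu_{c,\mathbf q},\bar\mu_{c,\mathbf q})\le\frac{LN}m+e_M+\sqrt{\frac{\log(N^{LN}Q^N)}{2M}}.
$$

*Proof.* Fix $c$ and $\mathbf q$, and drop them from the notation. Call $\tau$ *injective* if distinct units at the same level draw distinct indices. Define $\mu^\circ$ like $\hat\mu$, but conditionally on this event. Then $W(\hat\mu,\mu^\circ)\le L\binom N2/(Nm)\le LN/m$.

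An injective $\tau$ has the pattern of $c$. Indeed, observations that share a level-$l$ unit share their units at all levels $l'\preceq l$. Observations that do not share it receive different $l$-th indices.

Independently of the table, choose $\tau^1,\dots,\tau^M$, each uniform among injective assignments, so that no two use a common index at any top level. This can be done by drawing the top-level indices without replacement from $[NM]$. Given these assignments and the table, draw $z^a\sim\bigotimes_i\mu_{\tau^a_i,q_i}$ independently for $a\in[M]$. Let $\nu$ be the empirical measure of $z^1,\dots,z^M$.

Every level equals or is nested in a top level, so different $\tau^a$ share no unit. By (M1) to (M3), averaging over the table makes $z^1,\dots,z^M$ i.i.d. with law $\bar\mu$. On the other hand, $\mathbb E[\nu\mid\text{table}]=\mu^\circ$.

The function $W(\cdot,\bar\mu)$ is convex, and changing one $z^a$ changes $W(\nu,\bar\mu)$ by at most $1/M$. Jensen's inequality and the bounded differences inequality (McDiarmid, 1989) give, for $\lambda>0$,
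$$
\mathbb Ee^{\lambda W(\mu^\circ,\bar\mu)}\le\mathbb Ee^{\lambda W(\nu,\bar\mu)}\le e^{\lambda e_M+\lambda^2/(8M)}.
$$
There are at most $J=N^{LN}Q^N$ choices of a pattern and a $\mathbf q$. Hence
$$
\mathbb E\max_{c,\mathbf q} W(\mu^\circ,\bar\mu)\le e_M+\frac{\lambda}{8M}+\frac{\log J}{\lambda}.
$$
Optimizing over $\lambda$ proves the lemma. ∎

### A.4 Step 4: Sufficiency in (a) to (c)

For each $n$, we choose a finite Borel partition $\mathcal B_n$ of $\mathcal Y$ and a finite mixture of experts $\nu_B$ for each cell $B$. Let $S_n$ act on laws on $\mathcal Y^N$ by replacing each $y_i$ with an independent draw from $\nu_B$, where $B\ni y_i$. The choice will ensure that
$$
\Delta(S_n\nu',\nu)\le2\Delta(\nu',\nu)+\epsilon_n(\nu),\qquad\epsilon_n(\nu)\to0.\tag{6}
$$
Here $\nu,\nu'$ are arbitrary in (a), have finite $p$-th moments in (b), and have densities in (c).

For (a) and (b), take a dense sequence $(z_j)$ in $\mathcal Y$. Let $\mathcal B_n$ be a nearest-point partition for $z_1,\dots,z_n$, and give the cell of $z_j$ an expert within $1/n$ of $\delta_{z_j}$. The function $r_n(y)=\max_i\min_{j\le n}\|y_i-z_j\|$ is 1-Lipschitz and decreases to zero on $\mathcal Y^N$. Therefore
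$$
W_p(S_n\nu',\nu')\le N/n+\|r_n\|_{L^p(\nu')}\le N/n+\|r_n\|_{L^p(\nu)}+W_p(\nu',\nu).
$$
Dominated convergence gives (6) for $W_p$. For $W$, use $\min(1,r_n)$ and the $L^1$ norm.

For (c), let $\omega$ be a probability measure equivalent to Lebesgue measure on $\mathcal Y$. Take refining partitions that generate the Borel sets. Choose $\nu_B$ within $1/n$ of $\omega(\cdot\mid B)$ in TV, and arbitrarily if $\omega(B)=0$. Up to a TV error $N/n$, the density of $S_n\nu$ with respect to $\omega^{\otimes N}$ is the conditional expectation of $d\nu/d\omega^{\otimes N}$ given $\mathcal B_n^N$. Martingale convergence gives $S_n\nu\to\nu$ in TV. Since $S_n$ contracts TV, (6) follows.

Now let $(\xi_q)$ be dense in $\mathcal X$. Fix $n$ and $0<\eta\le1/n$. Apply Step 3 with $N=Q=n$ and $\mathcal Z=\mathcal B_n$, taking $\mu_{t,q}$ to be the empirical law of the cells containing $Y_{t,q,1},\dots,Y_{t,q,R}$. For large $R,m,M$, Lemma 2 and (5) give a table for which $\hat\mu_{c,\mathbf q}$ is within $\eta$ in TV of the law of the cells under $\tilde H_{c,\xi_{\mathbf q}}$. By taking marginals, this holds for all designs of size at most $n$.

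Apply Lemma 1 and let each class marked $B$ emit $\nu_B$. Call the resulting MMoE $\tilde F^{(n)}$. For $N\le n$, compare $\tilde F^{(n)}_{c,x}$ with the corresponding mixture of the laws $S_n\tilde H_{c,\xi_{\mathbf q}}$. Both are mixtures of the products $\nu_{B_1}\otimes\dots\otimes\nu_{B_N}$, and their weights differ by at most $(n+1)\eta$ in TV. These finitely many products do not depend on $\eta$ and are at finite mutual distance. For small $\eta$, the two laws are therefore within $1/n$ in $\Delta$, uniformly in $c$ and $x$.

Since $W$, $W_p^p$ and TV are convex, (6) gives, for any $x^*\in\mathcal X^N$,
$$
\Delta(\tilde F^{(n)}_{c,x},\tilde H_{c,x^*})\le\frac1n+\epsilon_n(\tilde H_{c,x^*})+2\max_{\mathbf q}\Delta(\tilde H_{c,\xi_{\mathbf q}},\tilde H_{c,x^*}),
$$
where $\mathbf q\in[n]^N$ is $1/n$-close to $x$. If $x=x^{(n)}\to x^*$ along a subsequence, all these $\xi_{\mathbf q}$ tend to $x^*$, and the right side tends to zero. Continuity of $\tilde H_{c,x}$ then gives uniform convergence on compact sets.

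### A.5 Step 5: The KL divergence

*Sufficiency.* Gaussian experts satisfy the hypothesis of (c): convolve a density with a narrow Gaussian and discretize the mixing law.

Fix $n$. It suffices to make KL uniformly small over designs of size $N\le n$ and covariates in the compact set $\mathcal X\cap[-n,n]^P$. Only finitely many patterns are involved, so (c) gives an MMoE with TV error at most $\eta<1$ on all of them.

Replace each expert $F_j$ by $(1-\eta)F_j+\eta\,\mathcal N(0,\eta^{-1}I)$. The new joint density $f$ is within $\delta=(n+1)\eta$ of $h=h_{c,x}$ in TV, and
$$
f(y)\ge\eta^N(\eta/2\pi)^{KN/2}e^{-\eta|y|^2/2}.
$$
The set $\{h>2f\}$ has $h$-mass at most $2\delta$. Outside it, $h\log(h/f)\le2(h-f)^+$. Hence
$$
\mathrm{KL}(h,f)\le2\delta+2\delta\log\frac1\eta+\int_{h>1/\eta}h\log h+\delta N(K+2)\log\frac{2\pi}\eta+\frac\eta2\int|y|^2h.
$$
By (3), this tends to zero uniformly as $\eta\to0$.

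*Necessity.* By Pinsker's inequality, a KL-limit is a TV-limit, so the conditions in (c) hold.

Fix $c$, $\bar{\mathcal X}$ and $\delta>0$, and take an MMoE with $\mathrm{KL}(h,f)\le\delta$ on $\bar{\mathcal X}^N$. Its densities satisfy $f\le Ae^{-2a|y|^2}$ for some $A\ge1$ and $a>0$ independent of $x$. The variational inequality
$$
a\int|y|^2h\le\mathrm{KL}(h,f)+\log\int e^{a|y|^2}f
$$
gives the first condition in (3). For a single density, this condition is the one obtained by Nguyen (2026).

The negative part of $h\log(h/f)$ has integral at most $\int(f-h)^+\le\sqrt\delta$. On $\{h>A^2\}$ we have $\log h\le2\log(h/f)$. Thus $\int_{h>A^2}h\log h\le2(\delta+\sqrt\delta)$, which gives the second condition. ∎

## Appendix B: Proof of Theorems 2 and 3

We allow any nesting order, so Theorem 2 is the case $L_0=L$. Step 1 proves the upper bounds and Steps 2 to 5 prove the lower bounds. Constants $C$ depend only on $K,L,N,P$ and $\Phi$.

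### B.1 Step 1: Upper bounds from a stratified table

Fix $n\ge2$, and put $k=\lceil n^{1/(K+1)}\rceil$ and $s=k^K$. Use the construction of A.3 with
$$
\mathcal Z=[0,1]^K,\qquad R=sn,\qquad m=n,\qquad M=n^{KN}.
$$
Let the $\xi_q$ be the $Q=n^P$ centres of a regular grid of cubes in $\mathcal X$.

The rule for $\mu_{t,q}$ is as follows. Divide $[0,1]^K$ into $s$ cubes of side $1/k$, numbered so that consecutive cubes share a face. Sort the $R$ points $Y_{t,q,r}$ by cube number, and cut the list into $s$ consecutive groups of size $n$. Independently choose a uniform representative of each group. Let $\mu_{t,q}$ be the empirical law of the $s$ representatives.

A group that runs from cube $u$ to cube $u'$ has diameter at most $(u'-u+1)/k$. The $s$ diameters therefore sum to at most $2s/k$.

To sample $y'\sim\bar\mu_{c,\mathbf q}$, let observation $i$ choose a uniform group $a_i$ in entry $(t_i,q_i)$ and report its representative. Put $y_i=y_i'$, unless an earlier observation has the same triple $(t_i,q_i,a_i)$. In that case, let $y_i$ be a fresh uniform member of the group.

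Given the dataset, the $y_i$ are independent uniform choices among the $R$ points of their entries, so (5) applies to $y$. Given $a_i$, a fresh draw occurs with probability at most $N/s$. Hence
$$
\mathbb E\|y_i-y_i'\|\le\frac Ns\cdot\frac2k\le\frac{2N}n,\qquad\text{and so}\qquad W(\bar\mu_{c,\mathbf q},\tilde H_{c,\xi_{\mathbf q}})\le\frac{3N^2}n.
$$

Since $KN\ge3$, the bound in Lemma 2 is at most $C/n$. Apply Lemma 1 with $\eta=1/n$, and give each class marked $z$ an expert within $1/n$ of $\delta_z$. With (4) and the convexity of $W$, this yields $\rho_N(\tilde H,\tilde F)\le C/n$. The number of experts is at most
$$
sQ|\mathcal T|\le Cn^{K/(K+1)+P+L_0KN+L-L_0}.
$$
Choosing $n$ as large as $g$ permits proves the upper bound. Small $g$ are covered by $W\le1$.

If single experts approximate every law on $\mathcal Y$, merge the classes with the same $(t,q)$ and use one expert within $1/n$ of $\mu_{t,q}$. This removes the factor $s$.

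### B.2 Step 2: A lower bound on the number of classes

The next lemma combines two classical facts: the formula for the symmetrized KL divergence in an exponential family, and integration by parts.

**Lemma 3.** *Let $\pi_j(v)\propto e^{\lambda_j(v)}$ for $j\in[g]$, where the $\lambda_j$ are affine on $\mathbb R^d$. Draw a standard Gaussian $v$, and then $j\sim\pi(v)$. Let $(A_t)$ be finitely many disjoint Borel sets, and let $E\subseteq(\bigcup_tA_t)\times[g]$ have probability at least $\kappa>0$. Suppose that $\mathrm{KL}(\pi(v),\pi(v'))\ge2d/\kappa^2$ whenever $v$ and $v'$ lie in different sets $A_t$. Put $a_{t,j_0}=\mathbb P((v,j)\in E,\ v\in A_t,\ j=j_0)$. Then*
$$
g\max_{t,j}a_{t,j}\ge\kappa^2/2.
$$

*Proof.* Given $j$, let $v'$ be an independent copy of $v$. Put $\Lambda=\log\sum_ie^{\lambda_i}$. The conditional density of $v$ is proportional to $e^{-V}$, where $V(v)=\Lambda(v)-\lambda_j(v)+|v|^2/2$.

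Since $V\ge|v|^2/2$ and $\nabla\Lambda$ is bounded, integration by parts gives $\mathbb E[\nabla V(v)\mid j]=0$ and $\mathbb E[v^T\nabla V(v)\mid j]=d$. Moreover,
$$
\begin{aligned}
\mathrm{KL}(\pi(v),\pi(v'))+\mathrm{KL}(\pi(v'),\pi(v))&=(v-v')^T(\nabla\Lambda(v)-\nabla\Lambda(v'))\\
&\le(v-v')^T(\nabla V(v)-\nabla V(v')).
\end{aligned}
$$
The last expression has mean $2d$. By symmetry, $\mathbb E\,\mathrm{KL}(\pi(v),\pi(v'))\le d$. By Markov's inequality, $v$ and $v'$ lie in different sets $A_t$ with probability at most $\kappa^2/2$.

Both $(v,j)$ and $(v',j)$ belong to $E$ with probability $\mathbb E[\mathbb P(E\mid j)^2]\ge\kappa^2$. So, with probability at least $\kappa^2/2$, both belong to $E$ and $v,v'$ lie in the same $A_t$. Writing $p_j=\mathbb E\pi_j(v)$, this probability equals $\sum_{j,t}a_{t,j}^2/p_j$. It is at most $g\max a_{t,j}$, because $\sum_ta_{t,j}\le p_j$. ∎

### B.3 Step 3: Construction of the target

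For an integer $k\ge2$, put
$$
s=k^K,\qquad n=k^{K+1},\qquad B=1+P+L_0N,\qquad b=\frac1{Bn}.
$$
Let $\mathbf e$ be the first coordinate vector of $\mathbb R^K$. Define
$$
Z_0=\tfrac1{Bk}\{0,\dots,k-1\}^K,\qquad Z_a=b\big(an\mathbf e+\{0,\dots,n-1\}^K\big)\quad(1\le a<B).
$$
These are disjoint subsets of $b\mathbb Z^K\cap[0,1-b]^K$. Each point of $Z_0$ is at distance at least $1/(Bk)$ from every other point of $\bigcup_aZ_a$.

Split $\{P+1,\dots,B-1\}$ into sets $J_l$ of size $N$, one for each top level $l$. Let $\theta_l$ be uniform on $\prod_{a\in J_l}Z_a$, which has $n^{KN}$ elements. The other levels have no effect.

Let $\chi:[0,1]\to[0,n-1]$ equal $r$ on $[r/n,(r+\frac12)/n]$ for $r=0,\dots,n-1$. It is linear between these intervals and constant after the last. Let $X_0$ be the set of $x\in\mathcal X$ whose coordinates all lie in these intervals. Its volume is $2^{-P}$.

Given a covariate vector $x$ and the effects, draw $a$ uniformly from $\{0,\dots,B-1\}$. The response is:

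- a uniform point of $Z_0$, if $a=0$;
- the point $b(an+\chi(x_a))\mathbf e$, if $1\le a\le P$, where $x_a$ is the $a$-th coordinate of $x$;
- the component of $\theta_l$ that lies in $Z_a$, if $a\in J_l$.

This is a model (1). It satisfies (4), because $b\chi$ has Lipschitz constant $2/B\le1$. Call it $\tilde H$.

Let $\eta\in(0,1)$ be a small constant, to be chosen independently of $k$. Suppose that an MMoE with $g$ experts satisfies
$$
\rho_N(\tilde H,\tilde F)\le\eta b/6.\tag{7}
$$
Let $\langle y\rangle$ be the point of $b\mathbb Z^K$ within distance $b/6$ of $y$, or the symbol $\dagger$ if there is none. For covariates in $X_0$, the target responses lie in $\bigcup_aZ_a$. Markov's inequality under an optimal coupling then gives, for designs of size at most $N$ with such covariates,
$$
\mathrm{TV}\big(\text{law of }(\langle y_i\rangle)_i\text{ under }\tilde F,\ \text{law of }(y_i)_i\text{ under }\tilde H\big)\le\eta.\tag{8}
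$$

### B.4 Step 4: Separating the inputs of the gate

For $v=(x,w)\in\mathbb R^{P+L}$, let $f(\cdot\mid v)$ be the law of $\langle y\rangle$ when $y\sim\sum_j\pi_j(v)F_j$. Fix $x\in X_0$, give every observation this covariate, and let $\mathbb E$ average over $w\sim\Phi$.

*Masses of the regions.* Apply (8) to one observation, and to two observations with the same label. This shows that the first two moments of $f(Z_a\mid v)$ are within $\eta$ of $B^{-1}$ and $B^{-2}$, and gives
$$
\mathbb Ef(\dagger\mid v)\le\eta,\qquad\mathbb E\big(f(Z_a\mid v)-1/B\big)^2\le3\eta\quad(0\le a<B).\tag{9}
$$

*Concentration within $Z_a$ for $a\ge1$.* For $a\le P$, put $T_a=b(an+\chi(x_a))\mathbf e$. For $a\in J_l$, put $\bar f(z)=\mathbb E[f(z\mid v)\mid w_l]$, and let $T_a$ be its first maximizer on $Z_a$. Thus $T^l=(T_a)_{a\in J_l}$ depends only on $x$ and $w_l$. We claim that
$$
\mathbb Ef(Z_a\setminus\{T_a\}\mid v)\le\sqrt\eta\quad(1\le a<B).\tag{10}
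$$
For $a\le P$, this follows directly from (8). For $a\in J_l$, take two observations whose labels agree only in coordinate $l$, so that they share only their level-$l$ unit. Under the target, they never take two different values in $Z_a$. Hence (8) gives
$$
\eta\ge\mathbb E\sum_{\substack{z,z'\in Z_a\\ z\ne z'}}\bar f(z)\bar f(z')\ge\mathbb E\big[\bar f(Z_a)\big(\bar f(Z_a)-\bar f(T_a)\big)\big]\ge\mathbb E\big[\bar f(Z_a\setminus\{T_a\})^2\big],
$$
and (10) follows by Cauchy–Schwarz.

*Spread within $Z_0$.* Take two observations with the same label, and couple the MMoE optimally with the target. By (7), the two pairs are at distance at least $1/(2Bk)$ with probability at most $\eta/(3s)$. Outside this event, if both rounded MMoE responses equal some $z\in Z_0$, then both target responses equal $z$. Under the target, such a coincidence in $Z_0$ has probability at most $1/s$. Therefore
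$$
\mathbb E\sum_{z\in Z_0}f(z\mid v)^2\le2/s.\tag{11}
$$

Call $v$ *regular* if $x\in X_0$ and
$$
f(T_a\mid v)\ge\frac1{2B},\qquad f(Z_a\setminus\{T_a\}\mid v)\le\eta^{1/4}\quad(1\le a<B),\tag{12}
$$
$$
f(Z_0\mid v)-4Kf(\dagger\mid v)\ge\frac1{2B},\qquad\sum_{z\in Z_0}f(z\mid v)^2\le\frac1{\eta s}.\tag{13}
$$
Assume $(4K+1)\eta^{1/4}\le1/(2B)$. By (9) to (11) and Markov's inequality, $v$ fails to be regular with $\Phi$-probability at most $C\eta^{1/4}$.

*Spread of $T^l$.* Call a value of $T^l$ *heavy* at $x$ if its $\Phi$-probability exceeds $\eta^{-1}n^{-KN}$. There are at most $\eta n^{KN}$ heavy values.

Take $N$ observations with the same label. Under the target, $(y_1,\dots,y_N)$ can equal a given element of $\prod_{a\in J_l}Z_a$ only if $\theta_l$ equals that element. So this vector is a heavy value with probability at most $\eta$. By (8), the rounded MMoE vector is a heavy value with probability at most $2\eta$. Given a regular $v$, the rounded vector equals $T^l$ with probability at least $(2B)^{-N}$. Thus
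$$
\Phi(v\text{ is regular and }T^l\text{ is heavy})\le2\eta(2B)^N.
$$

*The sets $A_t$.* Let $\varphi$ be the density of $\Phi$. Fix $\varphi_0>0$ such that $\Omega=\{\varphi\ge\varphi_0\}$ has positive volume. Let $\Gamma$ denote standard Gaussian measure in any dimension. Its density is at most 1, so $\Gamma\le\Phi/\varphi_0$ on subsets of $\Omega$. Also $\Gamma(X_0)\ge(8\pi e)^{-P/2}$.

Call $v$ *good* if it is regular, no $T^l$ is heavy, and $w\in\Omega$. Integrating the preceding bounds over $x\in X_0$ gives, for small $\eta$,
$$
\Gamma(v\text{ is good})\ge\Gamma(X_0)\big(\Gamma(\Omega)-C\eta^{1/4}\big)\ge\kappa_0:=\tfrac12(8\pi e)^{-P/2}\Gamma(\Omega).
$$

For $t\in\prod_{a\ge1}Z_a$, let $A_t$ be the set of good $v$ with $(T_a)_{a\ge1}=t$. On $A_t$, the covariate lies in a cube of side $1/(2n)$. For fixed $x$, the $T^l$ are independent under $\Phi$, and their values on $A_t$ are not heavy. Hence
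$$
\Gamma(A_t)\le\varphi_0^{-1}\eta^{-L_0}n^{-P-L_0KN}.\tag{14}
$$

Suppose $v\in A_t$ and $v'\in A_{t'}$ with $t_a\ne t'_a$. By (12), $f(t_a\mid v)\ge1/(2B)$ and $f(t_a\mid v')\le\eta^{1/4}$. The experts do not depend on $v$, so the data processing inequality for the event $\langle y\rangle=t_a$ gives
$$
\mathrm{KL}(\pi(v),\pi(v'))\ge\frac1{8B}\log\frac1\eta-\log2.
$$
Put $\kappa=\kappa_0/(4B)$, which depends on neither $\eta$ nor $k$. Now fix $\eta$ so small that the earlier requirements hold and the right side is at least $2(P+L)/\kappa^2$.

### B.5 Step 5: Counting the experts

Apply Lemma 3 with $E=\{v\text{ is good}\}$. By (14), for any family of experts,
$$
g\ge C^{-1}n^{P+L_0KN}.\tag{15}
$$

Under Assumption 4 we gain a further factor $s$. Consider a unimodal law on $\mathbb R$, and let $\zeta\in b\mathbb Z$ be nearest to a mode. For a lattice point $z>\zeta$, concavity shows that $[z-b/6,z+b/6]$ has no more mass than $(z-b/2,z-b/6)$, which has the same length and lies to the right of the mode. The mirror statement holds for $z<\zeta$. These comparison intervals are disjoint, and their points are farther than $b/6$ from $b\mathbb Z$. Hence
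$$
\mathbb P(|y-\zeta|>b/6)\le2\,\mathbb P(\operatorname{dist}(y,b\mathbb Z)>b/6).
$$
Summing over coordinates, each expert has a lattice point $\zeta_j$ with
$$
F_j(\langle y\rangle\ne\zeta_j)\le2KF_j(\langle y\rangle=\dagger).
$$

Call $j$ *sharp* if $F_j(\langle y\rangle=z)\ge1/2$ for some $z\in Z_0$. If $j$ is not sharp, then either $\zeta_j\notin Z_0$ or $F_j(\langle y\rangle\ne\zeta_j)>1/2$. In both cases,
$$
F_j(\langle y\rangle\in Z_0)\le2F_j(\langle y\rangle\ne\zeta_j)\le4KF_j(\langle y\rangle=\dagger).
$$
The sharp classes belonging to a given $z$ have total weight at most $2f(z\mid v)$. For good $v$, (13) therefore gives
$$
\sum_{j\text{ sharp}}\pi_j(v)\ge\frac1{2B},\qquad\sum_{j\text{ sharp}}\pi_j(v)^2\le\frac4{\eta s}.
$$
It follows that the classes with $\pi_j(v)\le16B/(\eta s)$ have total weight at least $1/(4B)$. So the event
$$
E=\{v\text{ is good and }\pi_j(v)\le16B/(\eta s)\}
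$$
has probability at least $\kappa$, and $a_{t,j}\le16B\,\Gamma(A_t)/(\eta s)$. Lemma 3 and (14) yield
$$
g\ge C^{-1}s\,n^{P+L_0KN}=C^{-1}n^{P+L_0KN+K/(K+1)}.\tag{16}
$$

Given $g$, take the least $k\ge2$ for which (16) fails, using (15) instead for the second version of the theorems. Then $n\le Cg^{1/D_0}$, and no MMoE with at most $g$ experts satisfies (7). Its error therefore exceeds $\eta/(6Bn)\ge C^{-1}g^{-1/D_0}$.

Finally, add independent noise, uniform on $[0,\eta b/12]^K$, to each target response. The responses stay in $[0,1]^K$, condition (4) is preserved, and $\rho_N$ changes by at most $\eta b/12$. The new target has finite effect spaces and a jointly continuous conditional distribution function. The lower bound thus holds, with half the constant, for continuous models (1). ∎
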